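\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\one}{\boldsymbol{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\risk}{\mathcal{R}_{L,\mathrm{P}}}
\newcommand{\eps}{\varepsilon}

\title{An Elementary Proof of the Learning Rates for\\
Two-stage Best-scored Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and self-contained proof of the learning rates that Hang, Chen
and Suykens stated for the two-stage best-scored random forest. It rests on two
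observations. First, the squared losses of all candidate trees with $p$ splits
lie in one linear space of dimension $O(p)$, and these spaces are nested. A
single orthonormal sequence and a single use of Markov's inequality therefore
control the sample error of all trees at once. Second, the side lengths of the
leaf containing a fixed point obey a one-step recursion, which controls the
approximation error. No covering argument, symmetrization, exponential
inequality or estimate of the depth of a tree is needed. For H\"older exponents
$\alpha\in(0,1]$, the proof gives the original rate
$n^{-c_T\alpha/(c_T\alpha(1+\delta)+2d)}$ with the original regularization
parameters. It also allows $\delta=0$, raises $c_T$ from $0.22$ to $5/6$, and
avoids a faulty step in the original argument.
\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to make regression feasible on very large data sets is to cut the
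feature space into cells and to learn on the cells in parallel. The
\emph{two-stage best-scored random forest} (TBRF) of \citet{hcs} follows this
plan. On every cell it grows several purely random trees in the sense of
\citet{breiman} and keeps the one with the smallest penalized empirical risk.
It then averages over repetitions of the whole construction. The main theorem
of \citet{hcs} is a polynomial learning rate for this forest, for bounded
responses, a H\"older continuous regression function and an arbitrary input
distribution on a bounded set. Its proof has two parts, each with its own
literature.

The first part concerns the \emph{sample error}. \citet{hcs} pass from a VC
bound to covering numbers, then to entropy numbers and Rademacher averages, and
finally apply a modified form of a general oracle inequality of \citet{sc},
which relies on peeling and Talagrand's inequality. A shorter standard route to
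oracle inequalities of this type is complexity regularization \citep{barron}.
There one would round the leaf values to a grid, apply Bernstein's inequality
to each rounded tree, take a union bound and account for the rounding, at the
cost of logarithmic factors.

The second part concerns the \emph{approximation error}. \citet{hcs} estimate
the largest diameter of a leaf by means of the saturation level of a random
binary search tree. Other work follows the leaf containing one fixed point. In
this way \citet{bdl} prove consistency, and \citet{gz} obtain rates for
classification from tail bounds on the depth and size of that leaf. For related
models, \citet{ag} study the bias and \citet{bps} prove pointwise bounds. These
results concern trees of prescribed size, so they do not cover a tree whose
size and splitting sequence are selected from the data.

In this paper we prove the theorem of \citet{hcs} from first principles. The
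argument has three features.

\textit{(i)} The sample error is handled by linear algebra. Since the square of
a step function is again a step function, each split adds at most two
dimensions to the linear span of the losses. We orthonormalize the losses,
rather than the predictors, and need only the variance of a sample mean and the
inequalities of Markov and Cauchy--Schwarz.

\textit{(ii)} The approximation error is handled by a first-order recursion,
with no reference to the depth of the tree. We also never consider the largest
leaf. This matters, because its diameter need not tend to zero
(Proposition~\ref{prop:long}).

\textit{(iii)} The estimator and its tuning are unchanged. With other tuning,
the same argument improves the rate for Lipschitz functions from almost
$n^{-11/(11+100d)}$ to $n^{-5/(5+12d)}$.

Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:main} states the
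results and discusses them, together with the sources of the ideas used. The
two error bounds are formulated in Section~\ref{sec:error}. All proofs are in
Section~\ref{sec:proof}, and Section~\ref{sec:concl} concludes.

\section{Establishment of the Algorithm}\label{sec:alg}

\subsection{Notations}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent with law $\rP$ on
$\cX\times[-M,M]$, where $\cX\subset\mathbb{R}^d$ and $M>0$. We write $\rP_X$
for the marginal law of $X$, $\rD$ for the empirical measure, and $\rP h$,
$\rD h$ for the integrals of a function $h$. The least squares risk
$\risk(f):=\E(Y-f(X))^2$ attains its minimum $\risk^*$ at the Bayes decision
function $f^*(x):=\E(Y\mid X=x)\in[-M,M]$. For measurable $V\subset\cX$ put
\[
\cE_V(f):=\int_V(f-f^*)^2\,d\rP_X,
\qquad\text{so that}\qquad
\risk(f)-\risk^*=\cE_{\cX}(f).
\]

\subsection{Best-scored Random Trees}\label{sec:trees}

\paragraph{Purely random partition.}
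Let the cell $V\subset\cX$ lie in a ball of radius $r$. We start from an
axis-parallel box that contains $V$ and has sides of length at most $2r$. At
step $p\ge1$, one of the $p$ current boxes is cut in two. The box, the
coordinate and the relative position $S_p\in(0,1)$ of the cut are uniformly
distributed, and independent of each other, of the past and of the sample. The
intersections of $V$ with the resulting $p+1$ boxes are the \emph{leaves} after
$p$ splits.

\paragraph{Child tree.}
Run $k$ independent copies of this process, called \emph{candidates}. For
$p\ge0$, let $\cT_p$ be the set of functions $g:\cX\to[-M,M]$ that vanish
outside $V$ and, for at least one candidate, are constant on each of its leaves
after $p$ splits. Given $\lambda>0$, the \emph{child best-scored tree} is
\begin{equation}\label{eq:child}
(g_V,p_V)\in\operatorname*{arg\,min}_{p\ge0,\ g\in\cT_p}\
\lambda p^2+\frac1n\sum_{i=1}^n\one_V(X_i)\bigl(Y_i-g(X_i)\bigr)^2 .
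\end{equation}
Comparison with $(g,p)=(0,0)$ shows that only $p\le M\lambda^{-1/2}$ can be
optimal, so a minimizer exists. Our results hold for every minimizer. In
particular, the values on leaves without data are arbitrary in $[-M,M]$.

\paragraph{Parent tree.}
Let $V_1,\dots,V_m$ be a measurable partition of $\cX$, where $V_j$ has
parameters $r_j,k_j,\lambda_j$. The \emph{parent best-scored tree} and its
penalty are
\[
g_Z:=\sum_{j=1}^m g_{V_j},\qquad p^2(g_Z):=\sum_{j=1}^m\lambda_jp_{V_j}^2 .
\]
Here $Z$ stands for all the splitting variables of the candidates.

\subsection{Two-stage Best-scored Random Forest}\label{sec:forest}

Given $T$ partitions $\{V_j^t\}_{j=1}^m$ with parameters
$r_j^t,k_j^t,\lambda_j^t$ and parent trees $g_{Z_t}$, the forest is
\[
f_Z:=\frac1T\sum_{t=1}^T g_{Z_t}.
\]
The analysis of \citet{hcs} treats these stage-one partitions as given, and so
do we unless stated otherwise. Their algorithm generates each of them by an
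\emph{adaptive random partition}. This makes $m-1$ splits of a box containing
$\cX$ as above, except that the box to be cut is chosen with the help of the
sample. Theorem~\ref{thm:forest} covers that case too.

\section{Main Results and Statements}\label{sec:main}

\subsection{Fundamental Assumption}

\begin{assumption}\label{ass}
There are $\alpha\in(0,1]$ and $c_\alpha>0$ such that
$|f^*(x)-f^*(z)|\le c_\alpha\|x-z\|_1^\alpha$ for all $x,z\in\cX$.
\end{assumption}

Nothing is assumed about $\rP_X$. Exponents $\alpha>1$ are discussed in
Section~\ref{sec:comments}.

\subsection{Oracle Inequality for Child Best-scored Random Trees}

\begin{theorem}\label{thm:oracle}
Fix a cell $V$, the splits of its $k$ candidates, and $\lambda,\eps>0$. With
probability at least $1-\eps$ over the sample,
\[
\lambda p_V^2+\cE_V(g_V)\le
3\inf_{p\ge0,\ g\in\cT_p}\bigl(\lambda p^2+\cE_V(g)\bigr)
+4\lambda+\frac{(192kM^2/\eps)^2}{n^2\lambda}.
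\]
\end{theorem}

\subsection{Learning Rates for Parent Best-scored Random Trees}

\begin{theorem}\label{thm:tree}
Let Assumption~\ref{ass} hold, and let $c_T\in(0,5/6]$, $\delta\in[0,1)$ and
$\tau>0$. With arbitrary constants $c_j>0$, set
\begin{equation}\label{eq:lambda}
\lambda_j:=c_j\,n^{-\frac{c_T\alpha+4d}{c_T\alpha(1+\delta)+2d}},
\qquad j=1,\dots,m.
\end{equation}
Then for every $n\ge1$, with probability at least $1-2e^{-\tau}$ over the
sample and $Z$,
\[
p^2(g_Z)+\risk(g_Z)-\risk^*\le
C\,n^{-\frac{c_T\alpha}{c_T\alpha(1+\delta)+2d}},
\]
where
\begin{equation}\label{eq:C}
C:=\sum_{j=1}^m\Bigl(7c_j
+3me^{\tau}c_\alpha^2\,d\,(2r_jd)^{2\alpha}\rP_X(V_j)
+\frac{(192\,me^{\tau}k_jM^2)^2}{c_j}\Bigr).
\end{equation}
\end{theorem}

\subsection{Learning Rates for Two-stage Best-scored Random Forest}

\begin{theorem}\label{thm:forest}
Let each of the $T$ parent trees be as in Theorem~\ref{thm:tree}, with the same
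$c_T$ and $\delta$. For all $\tau>0$ and $n\ge1$, with probability at least
$1-2e^{-\tau}$,
\[
\risk(f_Z)-\risk^*\le C\,n^{-\frac{c_T\alpha}{c_T\alpha(1+\delta)+2d}},
\]
where $C$ is the average of the $T$ constants \eqref{eq:C} with $\tau+\log T$
in place of $\tau$. The same bound, with another constant independent of $n$,
holds for adaptive random partitions in stage one.
\end{theorem}

\subsection{Comments and Discussions}\label{sec:comments}

The rate theorems of \citet[Sections 3.3 and 3.4]{hcs} are the case $c_T=0.22$,
$\delta\in(0,1)$ of Theorems~\ref{thm:tree} and~\ref{thm:forest}. They are
stated there with confidence $1-4e^{-\tau}$, and \eqref{eq:lambda} is the
tuning chosen in their proof. As in those theorems, $C$ depends on $\tau$ and
on the numbers $k_j$ of candidates, but not on $n$. Theorem~\ref{thm:oracle}
takes the place of the intermediate oracle inequality of \citet{hcs}, which we
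neither use nor reprove. Its remainder has no loss $\delta$, but it grows
polynomially in $k$ and $1/\eps$, whereas theirs is free of $k$ and logarithmic
in $1/\eps$. This affects only the value of $C$.

Several ingredients are classical. Bounding an empirical process on a
finite-dimensional space by an orthonormal basis and the Cauchy--Schwarz
inequality is standard; see \citet{kolt} and \citet{massart}. So is the passage
from a multiplicative comparison of empirical and true excess risks to a risk
bound \citep{bm}. Following one point and bounding the effect of a cut by
$\max\{S,1-S\}$ comes from \citet{bdl}, and the same factor appears in
\citet{hcs}, \citet{gz} and \citet{bps}. Moments of the side lengths are used
by \citet{ag} for balanced trees. What we add is the use of one orthonormal
sequence for the losses of all candidates and all tree sizes, with weights
matched to the penalty $\lambda p^2$. This is what makes second moments
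sufficient.

Finally, \citet{hcs} do not specify a range for $\alpha$. We have taken the
usual one, since on a convex domain $\alpha>1$ forces $f^*$ to be constant. Our
proof uses $\alpha\le1$ only through inequality \eqref{eq:kappa} below, which
for $c_T=0.22$ holds up to $\alpha=8$. Part (b) of the next proposition shows
that some upper limit on $\alpha$ is necessary. Part (a) shows that the
polynomial decay of the expected longest side, asserted in the proof of the
approximation bound of \citet{hcs}, fails in general. The proposition plays no
role in the proofs of the theorems.

\begin{proposition}\label{prop:long}
There is $\rho>0$ such that the following hold for the purely random partition
of $[0,1]^7$.
\begin{enumerate}
\item[(a)] For every $p$, with probability at least $\rho$, some box still has
a side of length $1$ after $p$ splits.
\item[(b)] Let $X$ be uniform on $\cX=\{0,1\}\times[0,1]^6$ and let $Y$ be its
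first coordinate, so that $f^*$ is $\alpha$-H\"older for every $\alpha>0$. Take
$m=T=k=1$, $c_T=0.22$ and $\alpha\ge13$ in \eqref{eq:lambda}. Then for every
$C$ and all large $n$, the bound of Theorem~\ref{thm:forest} fails with
probability at least $\rho$.
\end{enumerate}
\end{proposition}

\section{Error Analysis}\label{sec:error}

Throughout this section we work on one cell $V$ with parameters $r,k,\lambda$.

\subsection{Bounding the Approximation Error Term}

For $S$ uniform on $(0,1)$, define
\[
\kappa_\alpha:=1-\E\max\{S,1-S\}^{2\alpha}=1-\frac{2-4^{-\alpha}}{2\alpha+1}.
\]
The first expression is concave in $\alpha$. The second gives $\kappa_0=0$,
$\kappa_1=5/12$ and $\kappa_8>15/17>0.88$. Hence
\begin{equation}\label{eq:kappa}
\kappa_\alpha\ge c_T\alpha/2
\end{equation}
whenever $\alpha\le1$ and $c_T\le5/6$, and also whenever $\alpha\le8$ and
$c_T=0.22$.

\begin{proposition}\label{prop:approx}
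Let Assumption~\ref{ass} hold and put $B:=c_\alpha^2\,d\,(2rd)^{2\alpha}\rP_X(V)$.
For every $p\ge0$ there is $h_p\in\cT_p$, not depending on the sample, with
\[
\E_Z\,\cE_V(h_p)\le B\,(p+1)^{-\kappa_\alpha/d}.
\]
\end{proposition}

\subsection{Bounding the Sample Error Term}

The excess loss of $g\in\cT_p$ on $V$ is
\[
\ell_g(x,y):=\one_V(x)\bigl((y-g(x))^2-(y-f^*(x))^2\bigr).
\]
Since $\ell_g=\one_V\,(g-f^*)(g+f^*-2y)$ and $|g+f^*-2y|\le4M$, we have
\begin{equation}\label{eq:var}
\rP\ell_g=\cE_V(g)\qquad\text{and}\qquad \rP\ell_g^2\le16M^2\,\cE_V(g).
\end{equation}

\begin{proposition}\label{prop:sample}
Fix the splits of the $k$ candidates and $\eps>0$, and put
$v:=96kM^2/(\eps n\lambda)$. With probability at least $1-\eps$, simultaneously
for all $p\ge0$ and $g\in\cT_p$,
\[
2\,|\rP\ell_g-\rD\ell_g|\le\cE_V(g)+\lambda p^2+\lambda(1+v)^2 .
\]
\end{proposition}

\section{Proof}\label{sec:proof}

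\begin{proof}[Proof of Proposition~\ref{prop:approx}]
We use the first candidate only. For $x\in V$, let $w_{p,i}(x)$ be the $i$-th
side length of the box containing $x$ after $p$ splits. Given the past, step
$p$ cuts this side with probability $1/(dp)$, and in that case multiplies its
length by at most $\max\{S_p,1-S_p\}$. Therefore
\[
\E_Z\,w_{p,i}(x)^{2\alpha}\le
\Bigl(1-\frac{\kappa_\alpha}{dp}\Bigr)\E_Z\,w_{p-1,i}(x)^{2\alpha}.
\]
Since $1-t\le e^{-t}$ and $1+\frac12+\dots+\frac1p\ge\log(p+1)$, iteration gives
\[
\E_Z\,w_{p,i}(x)^{2\alpha}\le(2r)^{2\alpha}(p+1)^{-\kappa_\alpha/d}.
\]
On each leaf let $h_p$ be the $\rP_X$-average of $f^*$, or $0$ if the leaf is a
null set. By Assumption~\ref{ass}, for $\rP_X$-almost every $x\in V$,
\[
\bigl(h_p(x)-f^*(x)\bigr)^2
\le c_\alpha^2\Bigl(\sum_{i=1}^d w_{p,i}(x)\Bigr)^{2\alpha}
\le c_\alpha^2\,d^{2\alpha}\sum_{i=1}^d w_{p,i}(x)^{2\alpha}.
\]
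Integrating over $x\in V$ and over $Z$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
If $g$ takes the value $a_A$ on the leaf $A$, and $\ell_0$ denotes the excess
loss of the zero function, then
\[
\ell_g=\ell_0+\sum_A\bigl(a_A^2\,\one_A-2a_A\,y\one_A\bigr).
\]
Form a list of functions that starts with $\ell_0,\one_V,y\one_V$. For
$p=1,2,\dots$ in turn, and for each candidate, append $\one_A$ and $y\one_A$,
where $A$ is one of the two leaves created by its $p$-th split. The functions
belonging to the other leaf are obtained from those of the parent by
subtraction. So for $g\in\cT_p$, the loss $\ell_g$ is a linear combination of
the first $2kp+3\le N_p:=3k(p+1)$ functions of the list.

Apply the Gram--Schmidt process in $L_2(\rP)$ to the list to get
$\varphi_1,\varphi_2,\dots$, with $\varphi_i:=0$ when the $i$-th function lies
in the span of its predecessors. The list is countable, so all its members
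equal their expansions outside one $\rP$-null set, which the sample avoids
almost surely. By linearity, outside this set every $g\in\cT_p$ satisfies
$\ell_g=\sum_{i\le N_p}\beta_i\varphi_i$, where
$\beta_i:=\rP(\ell_g\varphi_i)$ and $\sum_i\beta_i^2=\rP\ell_g^2$. Put
$\xi_i:=(\rP\varphi_i-\rD\varphi_i)^2$. The Cauchy--Schwarz inequality and
\eqref{eq:var} give
\begin{equation}\label{eq:cs}
(\rP\ell_g-\rD\ell_g)^2\le16M^2\,\cE_V(g)\sum_{i\le N_p}\xi_i .
\end{equation}

Now $\E\xi_i=\operatorname{Var}_{\rP}(\varphi_i)/n\le1/n$. Hence
\[
W:=\sum_{i\ge1}\frac{\xi_i}{(i+3kv)^2}
\qquad\text{satisfies}\qquad
\E W\le\frac1n\int_0^\infty\frac{dt}{(t+3kv)^2}=\frac1{3kvn}.
\]
By Markov's inequality, $W\le1/(3kvn\eps)$ with probability at least $1-\eps$.
On this event, by the choice of $v$, we have for every $p$
\[
\sum_{i\le N_p}\xi_i\le(N_p+3kv)^2\,W
\le\frac{3k\,(p+1+v)^2}{vn\eps}
=\frac{\lambda(p+1+v)^2}{32M^2}
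\le\frac{\lambda p^2+\lambda(1+v)^2}{16M^2}.
\]
Insert this into \eqref{eq:cs} and use $2\sqrt{st}\le s+t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Write $J_{\rP}(g,p):=\lambda p^2+\rP\ell_g$,
$J_{\rD}(g,p):=\lambda p^2+\rD\ell_g$ and $\eta:=\lambda(1+v)^2$. On the event
of Proposition~\ref{prop:sample} we have $2|J_{\rP}-J_{\rD}|\le J_{\rP}+\eta$.
By \eqref{eq:child}, the pair $(g_V,p_V)$ minimizes $J_{\rD}$. So for all $p$
and $g\in\cT_p$,
\[
J_{\rP}(g_V,p_V)\le2J_{\rD}(g_V,p_V)+\eta
\le2J_{\rD}(g,p)+\eta\le3J_{\rP}(g,p)+2\eta .
\]
Finally, $2\eta\le4\lambda+4\lambda v^2$, which is the stated remainder.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Put $b:=c_T\alpha/(2d)$, $q:=n^{1/(1+b(1+\delta))}\ge1$ and
$\eps:=e^{-\tau}/m$. The claimed rate is $q^{-b}$, and
\[
\lambda_j=c_jq^{-2-b},\qquad n\ge q^{1+b},\qquad\text{so that}\qquad
\frac1{n^2\lambda_j}\le\frac{q^{-b}}{c_j}.
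\]
Fix $j$ and take $p:=\lfloor q\rfloor$. Then $\lambda_j$ and $\lambda_jp^2$ are
at most $c_jq^{-b}$, and $(p+1)^{-\kappa_\alpha/d}\le q^{-b}$ by
\eqref{eq:kappa}. Let $B_j$ be the constant of Proposition~\ref{prop:approx}
for $V_j$. By that proposition and Markov's inequality,
$\cE_{V_j}(h_p)\le B_jq^{-b}/\eps$ with probability at least $1-\eps$. Apply
Theorem~\ref{thm:oracle} conditionally on $Z$, and bound the infimum by its
value at $(h_p,p)$. With probability at least $1-2\eps$ we obtain
\[
\lambda_jp_{V_j}^2+\cE_{V_j}(g_{V_j})\le
\Bigl(7c_j+\frac{3B_j}{\eps}+\frac{(192k_jM^2/\eps)^2}{c_j}\Bigr)q^{-b}.
\]
All $m$ inequalities hold with probability at least $1-2e^{-\tau}$, and their
sum is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
By convexity, $\cE_{\cX}(f_Z)\le\frac1T\sum_t\cE_{\cX}(g_{Z_t})$. Apply
Theorem~\ref{thm:tree} to each parent tree with $\tau+\log T$ in place of
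$\tau$, and take a union bound.

For adaptive random partitions, number the cells in order of creation and
condition on the coordinates and relative positions of the stage-one cuts.
These are independent of the sample and of $Z$. The $i$-th cut can be applied
to only $i$ boxes, so each partition is now one of at most $(m-1)!$ fixed
partitions. Apply Theorem~\ref{thm:tree} to all of them with
$\tau+\log(T(m-1)!)$ in place of $\tau$. In \eqref{eq:C}, bound $\rP_X(V_j)$ by
$1$ and take for $r_j$ the circumradius of the initial box.
\end{proof}

This completes the proof of the learning rates. It remains to justify the
example of Section~\ref{sec:comments}.

\begin{proof}[Proof of Proposition~\ref{prop:long}]
After $p$ splits, let $\mu_p$ be the total volume of the boxes never cut in the
first coordinate, and let $\sigma_p$ be the sum of the squared volumes of all
boxes. Then $\mu_0=\sigma_0=1$. As $\E(S^2+(1-S)^2)=2/3$, we have
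$\E\sigma_p=(1-\frac1{3p})\E\sigma_{p-1}$, whence $\E\sigma_{p-1}\le p^{-1/3}$.
At step $p$, each box counted in $\mu_{p-1}$ is lost with probability $1/(7p)$,
and at most one is lost. Thus
\[
\E\mu_p=\Bigl(1-\frac1{7p}\Bigr)\E\mu_{p-1},\qquad
\E\mu_p^2\le\Bigl(1-\frac2{7p}\Bigr)\E\mu_{p-1}^2+\frac{p^{-4/3}}7 .
\]
Since $1-\frac1{7p}\ge(1-\frac1p)^{1/7}$, we get $\E\mu_p\ge\frac67p^{-1/7}$
for $p\ge1$. Since $1-\frac2{7p}\le(\frac p{p+1})^{2/7}$, we get
\[
(p+1)^{2/7}\,\E\mu_p^2\le K:=1+\frac17\sum_{i\ge1}(i+1)^{2/7}i^{-4/3}<\infty .
\]
The Paley--Zygmund inequality
$\Pr(\mu_p\ge\frac12\E\mu_p)\ge(\E\mu_p)^2/(4\E\mu_p^2)$ now shows that
$\mu_p\ge\frac37p^{-1/7}$ with probability at least $\rho:=9/(49K)$. This
proves (a).

In (b), a box counted in $\mu_p$ has $\rP_X$-measure equal to its volume, and
$f^*$ is $0$ on one half of this mass and $1$ on the other. So every tree with
at most $p$ splits has excess risk at least $\mu_p/4$. By \eqref{eq:lambda},
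the selected tree has at most $M\lambda_1^{-1/2}=O(n)$ splits. With probability
at least $\rho$, its excess risk is therefore at least a constant times
$n^{-1/7}$. But $b=0.22\,\alpha/14>1/5$, so the exponent $b/(1+b(1+\delta))$ in
Theorem~\ref{thm:forest} exceeds $1/7$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have derived the learning rates of the two-stage best-scored random forest
from a recursion for the leaf containing a point and from one weighted sum of
squared empirical errors. The proof uses no empirical process theory. It
removes the loss $\delta$, improves the exponent and covers the adaptive first
stage. We do not claim that the resulting exponent is sharp, and the dependence
of the constant on the confidence level and on the number of candidates has not
been optimized.

\end{document}
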